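\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{What Grouped Heteroskedasticity Identifies in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines what second and higher moments contribute to the linear grouped fixed effects model when the number of periods $T$ is fixed. The $G$ groups need not be separated, and membership may depend on the regressors in any way. If the first $K$ error moments depend only on the group, the slope is identified for every data generating process whenever $KT\ge 2G-1$. The condition is also necessary when $\min\{K,T\}\le2$. Under grouped heteroskedasticity ($K=2$) I find the minimax rate for every $G$ and $T$: it is $N^{-1/2}$ if $T\ge2G-1$ and $N^{-1/4}$ if $G\le T\le 2G-2$, and no estimator is uniformly consistent if $T<G$. For general $K$, the largest number of groups that guarantees identification is of order $T^{\lceil K/2\rceil}$, and the minimax rates $N^{-1/6},N^{-1/10},\dots$ appear. One estimator, which classifies nobody, attains all of these rates. At generic processes it is $\sqrt N$-consistent and asymptotically normal with as many as $\binom{T+K}{K}-1$ groups.
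\end{abstract}

\maketitle

\section{Introduction}

Most panels of workers, households and firms are short, so the heterogeneity that confounds a regression cannot be measured accurately for any one unit. The grouped fixed effects (GFE) model of \citet{bm} limits this heterogeneity to finitely many time paths:
\begin{equation}\label{model}
y_{it}=x_{it}'\theta^0+\alpha_{g_it}+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation}
The label $g_i\in\{1,\dots,G\}$ is latent, and its relation to the regressors is left free.

\citet{rivero} observes that groups which differ in their means are likely to differ in their variances, and builds a weighted estimator (WGFE) that uses both to classify units. He expects the gain to be concentrated at small $T$, although his theory lets $T$ diverge and imposes a strengthened separation of the group means. He also suggests that using $K$ moments may call for ever stronger separation. This leaves two questions. How much are second moments worth when $T$ is small? And what must be assumed in order to use more of them?

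With $T$ fixed and overlapping groups no rule classifies consistently, so I put both questions to the slope itself. Stack the observations of unit $i$ in $y_i,u_i\in\R^T$ and $X_i\in\R^{T\times p}$. By \emph{grouped heteroskedasticity} I mean
\begin{equation}\label{gh}
\E[u_i\mid X_i,g_i=g]=0,\qquad \E[u_iu_i'\mid X_i,g_i=g]=\Sigma_g .
\end{equation}
The matrices $\Sigma_g$ are unrestricted, as they are for the generalized estimator in Rivero's appendix. The content of \eqref{gh} is that the regressors affect the error covariance only through the group. More generally, I let all moments up to order $K$ be grouped in this sense. Nothing is assumed about the sizes of the groups or the distances between them.

The first result is that moments can replace periods. With continuously distributed regressors, the slope is identified for \emph{every} data generating process as soon as
\begin{equation}\label{order}
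KT\ge 2G-1 .
\end{equation}
The condition is exact if $K\le2$ or $T\le2$. Grouped heteroskedasticity therefore reduces the required length of the panel from $2G-1$ to exactly $G$, and $2G-1$ moments suffice in a single cross section. Higher moments carry no cost in separation.

The cost appears instead in the rate of convergence. In exactly the range where second moments restore identification, the minimax rate is $N^{-1/4}$, and even full independence of errors and regressors within groups does not improve it. Third, fifth and higher moments admit polynomially more groups at the rates $N^{-1/6}$, $N^{-1/10}$ and so on. These are worst cases. At a generic process the same estimator is $\sqrt N$-consistent with many more groups. Table \ref{tab} collects the thresholds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Grouped moments & Uniform $\sqrt N$ rate & Always identified & Generically identified\\
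\midrule
Means & $\lceil T/2\rceil$ & $\lceil T/2\rceil$ & $T$\\
Means and covariances & $\lceil T/2\rceil$ & $T$ & $T(T+3)/2$\\
Up to order $K$ & $\lceil T/2\rceil$ & of order $T^{\lceil K/2\rceil}$ & $\binom{T+K}{K}-1$\\
\bottomrule
\end{tabular}
\medskip
\caption{Largest number of groups for which the slope has each property.}\label{tab}
\end{table}

The results for $K=2$ cover every $G$ and $T$. For higher moments two gaps remain. When $K,T\ge3$, the second threshold is found only up to a factor that depends on $K$. When $K\ge3$ and $G>T$, the minimax exponent is found only in the ranges given in Theorem \ref{thm:K}.

Section \ref{sec:est} gives the identification theorem and the estimator. Section \ref{sec:asym} gives the rates, the limit distribution and a confidence set. Proofs are in the appendix.

\subsection{Related Literature}

\citet{bm} show that with fixed $T$ their estimator converges to a pseudo-true value, which need not be $\theta^0$. The variance-weighted estimators of \citet{rivero} and \citet{ab} are likewise justified as $T\to\infty$. \citet{ao} study inference after clustering when separation may fail. My concern is what any procedure can learn about the slope.

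The case $K=1$ is a factor model, and the first row of Table \ref{tab} is essentially known. The quasi-differencing estimators of \citet{hnr} and \citet{als} need more periods than factors, and \citet{hay} shows that such moment conditions can fail to identify the slope globally. The argument that a regressor cannot be the difference of two low-rank terms is used by \citet{mw}. Second moments are exploited in short factor models by \citet{bai}, who obtain global identification in dynamic panels, and by \citet{hy}, who obtain local identification with endogenous regressors. Both restrict the time-series structure of the errors, whereas $\Sigma_g$ is arbitrary here. The general idea of identification through heteroskedasticity is that of \citet{rig} and \citet{lew}, in which the variances shift with observed regimes or variables.

The connection between finite mixtures and rank is familiar from \citet{ks} and \citet{hks}. \citet{kl} identify mixture regressions in a cross section, including a version with unrestricted weights. They assume independence within components and work with entire Laplace or Fourier transforms. \citet{bp} restrict finitely many conditional moments, as I do, in a random coefficient model without latent groups. I know of no earlier result that gives the number of moments needed for the slope in \eqref{model}, or its fixed-$T$ minimax rate. Exponents of the form $1/(4k-2)$ arise in the estimation of a mixing distribution \citep{chen,hk,wy}, and my lower bounds borrow moment matching from that work. There the slow rates come from components that merge. Here the components stay fixed.

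The main tool is a dimension inequality for truncated power series, Proposition \ref{prop:dim}. Its proof ends in the two-point interpolation theorem of \citet{polya}, a version of which is the sparse shift bound of \citet{ls}. The passage to Borel-fixed subspaces is a standard device of commutative algebra. The estimator combines the characteristic root statistic of \citet{rs} with exponential instruments in the manner of \citet{bier}.

\section{Grouped Moment Estimation}\label{sec:est}

Let $v_i=y_i-X_i\theta^0=\alpha_{g_i}+u_i$, and drop the index $i$ where possible. In multi-index notation put
\[
\phi(v)=(v^\beta/\beta!)_{|\beta|\le K},\qquad D_k=\binom{T+k}{k},\qquad D=D_K,
\]
so that $\phi(v)\in\R^D$. Write $\pi_g(X)=\mathbb P(g_i=g\mid X)$. Norms of vectors, matrices and polynomials are the Euclidean norms of their entries or coefficients.

\begin{assump}\label{as:main}\textnormal{(Grouped moments).} For given $K\ge1$ and $M>0$:
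\begin{itemize}
\item[a.] $(y_i,X_i,g_i)$ are i.i.d., and $\theta^0$ lies in a compact set $\Theta\subset\R^p$ with nonempty interior.
\item[b.] $X$ is bounded. For each $\delta\ne0$, no nonzero polynomial on $\R^T$ vanishes almost surely at $X\delta$.
\item[c.] $\E[\phi(v)\mid X,g_i=g]=\mu_g$ for nonrandom vectors $\mu_1,\dots,\mu_G$.
\item[d.] $\E\norm{v}^{2K}\le M$.
\end{itemize}
\end{assump}

The polynomial condition in (b) holds if $X$ has a density. For $K=2$, part (c) is \eqref{gh}. Groups may be empty or identical, so $G$ is only an upper bound.

A \emph{structure} is a slope together with a law of $(y_i,X_i,g_i)$. Fix $G,K,T,M,\Theta$ and the law of $X$, and let $\mathcal S$ be the set of structures that satisfy Assumption \ref{as:main}. Unless stated otherwise, constants $c,C>0$ depend only on these fixed objects. Two structures are \emph{observationally equivalent} if they give the same law of $(y,X)$. The slope is \emph{identified on $\mathcal S$} if observationally equivalent structures in $\mathcal S$ always have the same slope.

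\subsection{Identification of the slope}

For $k\ge1$ define
\[
\overline G_k=\left\lceil \frac{1}{2D_{k-1}}\binom{T+2k-2}{2k-1}\right\rceil .
\]
Thus $\overline G_1=\lceil T/2\rceil$ and $\overline G_2=\lceil T(T+2)/12\rceil$. For fixed $k$, both $\overline G_k$ and $D_k$ are of order $T^k$.

\begin{theorem}\label{thm:id}\leavevmode
\begin{itemize}
\item[a.] If $KT\ge2G-1$, the slope is identified on $\mathcal S$.
\item[b.] If $\min\{K,T\}\le2$ and $KT<2G-1$, it is not.
\item[c.] Let $k=\lceil K/2\rceil$. The slope is identified on $\mathcal S$ if $G\le\overline G_k$, and is not if $G\ge D_k$.
\end{itemize}
\end{theorem}

To see where \eqref{order} comes from, let $\mathcal A$ be the algebra of real polynomials in $s=(s_1,\dots,s_T)$ in which terms of degree above $K$ are discarded. Identify $\mathcal A$ with $\R^D$ through coefficients. Then $\phi(v)=e^{v's}$ and $\phi(v+x)=e^{x's}\phi(v)$ in $\mathcal A$. The conditional moment vector
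\[
m(X)=\E[\phi(v)\mid X]=\sum_g\pi_g(X)\mu_g
\]
has constant term one and lies in $L=\operatorname{span}\{\mu_g\}$. If $\theta^0-\delta$ is the slope of an observationally equivalent structure, then $e^{(X\delta)'s}m(X)$ lies in the corresponding span $\wt L$. Both spaces have dimension at most $G$. By Assumption \ref{as:main}(b), part (a) is therefore a consequence of the following inequality.

\begin{proposition}\label{prop:dim}
Let $L,\wt L$ be linear subspaces of $\mathcal A$, and let $\mathcal X\subset\R^T$ be a set on which no nonzero polynomial vanishes. Suppose that for each $x\in\mathcal X$ there is $m\in L$ with $m(0)=1$ and $e^{x's}m\in\wt L$. Then
\[
\dim L+\dim\wt L\ge KT+2 .
\]
\end{proposition}

This argument has two immediate extensions. First, if some regressors are discrete or time-invariant, \eqref{order} still identifies the coefficients of the others, provided these have a joint conditional density. Second, add $\rho y_{i,t-1}$ to \eqref{model} and include $y_{i0}$ in the conditioning set. The residual at any other value of $(\rho,\theta)$ is $Bv+x$, where $B$ is a nonrandom invertible matrix and $x$ is linear in $(X,y_{i0})$. If $\theta^0\neq0$, the latter map is onto $\R^T$ by its triangular form. The moments of $Bv$ are grouped, so \eqref{order} identifies both coefficients when $(X,y_{i0})$ has a density.

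\subsection{Estimation}

Let $\psi(X)=(X^\gamma/\sqrt{\gamma!})_\gamma\in\ell^2$ list all monomials in the entries of $X$, and define
\[
\Psi(\theta)=\E[\psi(X)\phi(y-X\theta)'],\qquad
\wh\Psi(\theta)=\frac1N\sum_{i=1}^N\psi(X_i)\phi(y_i-X_i\theta)' .
\]
The matrix $\Psi(\theta^0)=\sum_g\E[\psi(X)\pi_g(X)]\mu_g'$ has rank at most $G$. Let $Q(\theta)$ and $\wh Q(\theta)$ be the squared distances from $\Psi(\theta)$ and $\wh\Psi(\theta)$ to the matrices of rank at most $G$. The \emph{grouped moment estimator} is any measurable choice of
\begin{equation}\label{est}
\wh\theta\in\argmin_{\theta\in\Theta}\wh Q(\theta).
\end{equation}

\subsection{Computation}

The infinite list of instruments never has to be formed. For $G<D$, the criterion $\wh Q(\theta)$ is the sum of the $D-G$ smallest eigenvalues of the $D\times D$ matrix
\[
\wh\Psi(\theta)'\wh\Psi(\theta)=\frac1{N^2}\sum_{i,j}\exp\{\operatorname{tr}(X_i'X_j)\}\,\phi(y_i-X_i\theta)\phi(y_j-X_j\theta)' .
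\]
Its entries are polynomials in $\theta$ whose coefficients are computed once. The minimization is not convex, but it runs over $p$ variables, whereas GFE and WGFE search over partitions of the sample.

\section{Asymptotic Theory}\label{sec:asym}

Throughout, $N\to\infty$ with $T$ fixed. The minimax risk is
\[
R_N=\inf_{\wt\theta}\sup_{\mathcal S}\E\norm{\wt\theta-\theta^0},
\]
where the infimum is over all estimators. I write $R_N\asymp r_N$ if $cr_N\le R_N\le Cr_N$, and say that $\wh\theta$ \emph{attains} $r_N$ if $\sup_{\mathcal S}\E\norm{\wh\theta-\theta^0}\le Cr_N$.

\subsection{Minimax rates}

\subsubsection{Simple Case}
Let $G=T=2$, with one regressor whose values are $x_1$ and $x_2$. Suppose the group means differ only in the first period, and that selection into groups gives $\E[v\mid X]=(-\delta x_1,0)'$. Lowering the slope by $\delta$ turns this mean into $(0,\delta x_2)'$, which is what two groups differing only in the second period would produce. Means cannot distinguish these accounts. By Theorem \ref{thm:id}, covariances can. However, the two accounts can be arranged so that their entire distributions agree to first order in $\delta$. The signal is then of order $\delta^2$, and detecting it requires $\delta^2\gtrsim N^{-1/2}$.

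\subsubsection{The General Case}
Under grouped heteroskedasticity, no identified model is harder than this example.

\begin{theorem}\label{thm:two}
Let $K=2$. Then
\[
R_N\asymp
\begin{cases}
N^{-1/2}&\text{if }T\ge2G-1,\\
N^{-1/4}&\text{if }G\le T\le2G-2,\\
1&\text{if }T<G,
\end{cases}
\]
and $\wh\theta$ attains these rates. The first case holds for every $K\ge1$, and the second for every $K\ge2$.
\end{theorem}

Higher moments extend uniform estimation to $G>T$.

\begin{theorem}\label{thm:K}\leavevmode
\begin{itemize}
\item[a.] Let $K\ge2k-1$. If $G\le\overline G_k$, then $\wh\theta$ attains $N^{-1/(4k-2)}$. If $G\ge D_{k-1}$, then $R_N\ge cN^{-1/(4k-2)}$. Hence $R_N\asymp N^{-1/(4k-2)}$ for $D_{k-1}\le G\le\overline G_k$.
\item[b.] If $KT\ge2G-1$, then $\wh\theta$ attains $N^{-\kappa}$ for some $\kappa>0$.
\end{itemize}
\end{theorem}

The range in (a) runs from order $T^{k-1}$ to order $T^k$. For example, with $T=20$ and $K=3$ the minimax rate is $N^{-1/2}$ for $G\le10$, $N^{-1/4}$ for $11\le G\le20$, and $N^{-1/6}$ for $21\le G\le37$.

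The upper bounds rest on the growth of the population criterion. Since groups can vanish or merge within $\mathcal S$, no eigenvalue gap is available for this purpose.

\begin{proposition}\label{prop:growth}
The inequality $\sqrt{Q(\theta)}\ge c\norm{\theta-\theta^0}^n$ holds for all structures in $\mathcal S$ and all $\theta\in\Theta$
\begin{itemize}
\item[a.] with $n=2k-1$, if $K\ge2k-1$ and $G\le\overline G_k$;
\item[b.] with $n=2$, if $K\ge2$ and $G\le T$;
\item[c.] with some integer $n\ge1$, if $KT\ge2G-1$.
\end{itemize}
\end{proposition}

The lower bounds and the failures of identification come from one construction.

\begin{proposition}\label{prop:lower}
Let $r\ge0$ be an integer. Suppose that $G\ge\binom{r+\lceil T/2\rceil}{r}$, or that $r$ is even and $G\ge D_{r/2}$. Then $R_N\ge cN^{-1/(2r+2)}$, even over the structures in which $u$ is independent of $X$ given the group. If $K\le r$, the slope is not identified on $\mathcal S$.
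\end{proposition}

\subsection{Asymptotic normality}

Slow rates require a special dependence of membership on the regressors, which the following conditions exclude.

\begin{assump}\label{as:reg}\textnormal{(Regular structure).}
\begin{itemize}
\item[a.] If $\sum_g\pi_g(X)w_g(X)=0$ almost surely for polynomials $w_g$ of degree at most $K$, then each $w_g(X)=0$ almost surely.
\item[b.] The vectors $\mu_1,\dots,\mu_G$ are linearly independent, and $\theta^0$ is interior to $\Theta$.
\end{itemize}
\end{assump}

If $X$ has a density, part (a) holds for every multinomial logit with distinct slope vectors, because distinct exponentials are linearly independent over the polynomials. It also holds on an open dense set of functions $\pi$ in $L^2$. Indeed, it asks that a Gram determinant be nonzero, and this determinant is a nonzero polynomial along the segment from any $\pi$ to such a logit. This is the meaning of ``generically'' in Table \ref{tab}. Part (b) permits groups with equal means.

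Let $\Pi_1$ project onto the orthogonal complement of the range of $\Psi(\theta^0)$, and let $\Pi_2$ project onto its kernel. For $j,l\le p$ define
\[
\Gamma_l=\Pi_1\frac{\partial\Psi(\theta^0)}{\partial\theta_l}\Pi_2,\qquad
H_{jl}=\operatorname{tr}(\Gamma_j'\Gamma_l),\qquad
\xi_{il}=\psi(X_i)'\Gamma_l\phi(v_i),\qquad V=\E[\xi_i\xi_i'].
\]

\begin{theorem}\label{thm:normal}
Fix a structure in $\mathcal S$.
\begin{itemize}
\item[a.] If $G<D$ and Assumption \ref{as:reg}(a) holds, every observationally equivalent structure in $\mathcal S$ has slope $\theta^0$, and $\wh\theta\to_p\theta^0$.
\item[b.] If in addition Assumption \ref{as:reg}(b) holds, then $H$ is nonsingular and
\[
\sqrt N(\wh\theta-\theta^0)\to_d N(0,H^{-1}VH^{-1}).
\]
\item[c.] Let $G\ge D$, let the $\mu_g$ span $\R^D$, and let $\E\norm v^{2K}<M$. Suppose the measures $\mathbb P(v\in\cdot\,,g_i=g\mid X)$ all dominate a fixed positive multiple of Lebesgue measure on a fixed ball. Then every $\theta\in\Theta$ near $\theta^0$ is the slope of an observationally equivalent structure in $\mathcal S$.
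\end{itemize}
\end{theorem}

A confidence set can be formed without knowing whether the structure is regular. Let $\overline M$ be an upper bound on $\E[e^{\norm X^2}\norm{\phi(v)}^2]$ over $\mathcal S$, which can be computed from $M$ and the bound on $X$.

\begin{corollary}\label{cor}
For $a\in(0,1)$, the set $\{\theta\in\Theta:\wh Q(\theta)\le\overline M/(aN)\}$ covers $\theta^0$ with probability at least $1-a$, for every $N$ and every structure in $\mathcal S$. Its expected diameter obeys the upper bounds of Theorems \ref{thm:two} and \ref{thm:K}. Under the conditions of Theorem \ref{thm:normal}(b), its diameter is $O_p(N^{-1/2})$.
\end{corollary}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:dim}}

The following form of P\'olya's theorem is included with its short proof.

\begin{lemma}\label{lem:polya}
Let $f(z)$ be a complex polynomial with $f(0)=1$, and let $r\ge1$. Among the $2r$ coefficients of $z,\dots,z^r$ in $f(z)$ and in $e^zf(z)$, at least $r$ are nonzero.
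\end{lemma}

\begin{proof}
Taking real parts cannot add nonzero coefficients, so let $f=\sum_if_iz^i$ be real. Put $q(t)=\sum_{i=0}^rf_it^{r-i}/(r-i)!$. The coefficients of $z^i$ in $f$ and $e^zf$ are $q^{(r-i)}(0)$ and $q^{(r-i)}(1)$. For $0\le a\le r$, let $n_a$ count the distinct zeros of $q^{(a)}$ in $[0,1]$, and let $b_a$ count those in $\{0,1\}$. Then $n_0\ge b_0$, and Rolle's theorem gives $n_{a+1}\ge n_a-1+b_{a+1}$. Since $q^{(r)}=1$, it follows that $0=n_r\ge\sum_ab_a-r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
The proof is by induction on $K$. The case $K=0$ is immediate, so let $K\ge1$. Let $L_i$ consist of the degree-$i$ components of those elements of $L$ that have no terms of lower degree. Define $\wt L_i$ likewise, and put $h_i=\dim L_i+\dim\wt L_i$. Discarding the terms of degree above $j$ maps $L$ onto a space of dimension $\sum_{i\le j}\dim L_i$. The induction hypothesis therefore gives $\sum_{i\le j}h_i\ge jT+2$ for each $j<K$. It remains to find one $j<K$ with
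\begin{equation}\label{tail}
\sum_{i=j+1}^Kh_i\ge(K-j)T .
\end{equation}

\emph{Step 1: graded spaces.} Choose a complement $L^-$ of $L_K$ in $L$, and put $L^+=\wt L+L_K$. Given $x\in\mathcal X$, write the element in the hypothesis as $m=m^-+m_K$. Then $m^-(0)=1$ and $e^{x's}m^-=e^{x's}m-m_K\in L^+$.

Complexify all spaces. Let $\mathcal Z$ be the set of pairs of subspaces $(E,F)$, of the same dimensions as $(L^-,L^+)$, such that
\begin{equation}\label{meet}
e^{x's}E\cap F\ne\{0\}\qquad\text{for all }x\in\C^T .
\end{equation}
A nontrivial intersection is expressed by the vanishing of minors that are polynomials in $x$ and in bases of $E$ and $F$. Hence $(L^-,L^+)\in\mathcal Z$, and $\mathcal Z$ is a closed algebraic subset of a product of Grassmannians. An invertible substitution $s\mapsto Bs$ sends $e^{x's}$ to $e^{(B'x)'s}$, so it preserves $\mathcal Z$.

Apply $s\mapsto\lambda s$ to $(L^-,L^+)$ and let $\lambda\to0$. Each space has a basis whose lowest-degree components are linearly independent, and it converges to their span. So $\mathcal Z$ contains the graded pair with pieces
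\begin{equation}\label{pieces}
E_i=L_i,\quad F_i=\wt L_i\quad(i<K),\qquad E_K=\{0\},\quad F_K=L_K+\wt L_K .
\end{equation}
In particular $\dim E_i+\dim F_i\le h_i$ for all $i$.

\emph{Step 2: monomial spaces.} The graded pairs in $\mathcal Z$ whose pieces have the dimensions in \eqref{pieces} form a nonempty projective algebraic set. It is preserved by the group of invertible substitutions that replace each $s_t$ by a linear combination of $s_1,\dots,s_t$. This group is connected and solvable. Borel's fixed point theorem states that a connected solvable linear algebraic group acting on a nonempty complete variety over an algebraically closed field has a fixed point \citep[Theorem 10.4]{borel}. From now on let $(E,F)$ be such a fixed pair.

Invariance under diagonal substitutions means that every piece $E_i$ or $F_i$ is spanned by monomials. If a piece contains $s_Ts^\gamma$, the substitution $s_T\mapsto s_T+s_t$ shows that it contains $s_ts^\gamma$ for each $t<T$. Thus \emph{a piece that contains a monomial divisible by $s_T$ has dimension at least $T$}.

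\emph{Step 3: counting.} Use \eqref{meet} at $x=(0,\dots,0,1)'$ to obtain a nonzero $m\in E$ with $e^{s_T}m\in F$. Both spaces are spanned by monomials, and multiplication by $e^{s_T}$ leaves the exponents of $s_1,\dots,s_{T-1}$ unchanged. We may therefore keep only the terms of $m$ with one value of these exponents. After scaling, $m=s^\gamma f(s_T)$ with $f(0)=1$. Put $j=|\gamma|$. Since $E_K=\{0\}$, we have $j<K$.

By Lemma \ref{lem:polya} with $r=K-j$, at least $K-j$ of the pieces $E_{j+1},F_{j+1},\dots,E_K,F_K$ contain a monomial divisible by $s_T$. Each of them has dimension at least $T$, which proves \eqref{tail}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:growth}}

For $\theta\ne\theta^0$ write
\[
\tau=\norm{\theta^0-\theta},\qquad x=X(\theta^0-\theta)/\tau,\qquad \wt v=v+\tau x=y-X\theta,\qquad\varepsilon=\sqrt{Q(\theta)} .
\]
Below, $w$ denotes a polynomial on $\R^T$ whose degree is bounded in terms of $K$ and $T$. Assumption \ref{as:main}(b) and compactness of the unit spheres give
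\begin{equation}\label{normeq}
c\norm w^2\le\E[w(x)^2]\le C\norm w^2
\end{equation}
uniformly in the direction of $\theta^0-\theta$. Let $\mathcal P$ be the space of polynomials of degree at most $K$. Identify it with $\R^D$ through $q(v)=\langle q,\phi(v)\rangle$.

\begin{lemma}\label{lem:null}
There are subspaces $\mathcal N,\wt{\mathcal N}\subset\mathcal P$, each of codimension at most $G-1$, such that $\E[q(v)\mid X]$ is constant for $q\in\mathcal N$, and
\[
|\Cov(w(x),q(\wt v))|\le C\varepsilon\norm w\norm q\qquad\text{for }q\in\wt{\mathcal N}.
\]
\end{lemma}

\begin{proof}
Take $\mathcal N=\{q:\langle q,\mu_1\rangle=\dots=\langle q,\mu_G\rangle\}$. The first entry of $\Psi(\theta)$ is one. Subtracting multiples of the first row and column turns $\Psi(\theta)$ into $\operatorname{diag}(1,W)$, where $W$ is the covariance matrix between the nonconstant entries of $\psi(X)$ and those of $\phi(\wt v)$. These operations have norm at most $C$, so $\operatorname{diag}(1,W)$ is within $C\varepsilon$ of a matrix of rank at most $G$. Its $(G+1)$th singular value is at least $\min\{1,\sigma_G(W)\}$, where $\sigma_G$ denotes the $G$th largest singular value. Since $\norm W\le C$, this gives $\sigma_G(W)\le C\varepsilon$. Let $\wt{\mathcal N}$ consist of the polynomials whose nonconstant part is orthogonal to the first $G-1$ right singular vectors of $W$. The bound follows because $w(x)$ is a combination of entries of $\psi(X)$ with coefficient vector of norm at most $C\norm w$.
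\end{proof}

\begin{proof}[Proof of part (a)]
Homogeneous polynomials of degree $n=2k-1$ form a space of dimension $\binom{T+2k-2}{2k-1}$. This exceeds $2(G-1)D_{k-1}$, because $G\le\overline G_k$. So there is such a polynomial $P$ with $\norm P=1$ and
\[
\partial^\gamma P\in\mathcal N\cap\wt{\mathcal N}\qquad\text{for all }|\gamma|\le k-1 .
\]
By Hermite interpolation, the coefficient of $t^n$ in a univariate polynomial of degree at most $2k-1$ is a fixed linear combination of its derivatives of orders $0,\dots,k-1$ at $t=0$ and $t=1$. Applied to $t\mapsto P(v+t\tau x)$, this gives
\begin{equation}\label{hermite}
\tau^nP(x)=\sum_{|\gamma|\le k-1}(\tau x)^\gamma\big[b_\gamma\,\partial^\gamma P(v)+\wt b_\gamma\,\partial^\gamma P(\wt v)\big],
\end{equation}
with constants that depend only on $k$ and $\gamma$.

Let $w(x)$ be the residual from the least squares projection of $P(x)$ on the polynomials in $x$ of degree at most $k-1$. Multiply \eqref{hermite} by $w(x)$ and take expectations. Since $\E[w(x)x^\gamma]=0$, every term on the right is a covariance. By Lemma \ref{lem:null}, those in $v$ vanish and those in $\wt v$ are $O(\varepsilon)$. The left side is $\tau^n\E[w(x)^2]$. It is at least $c\tau^n$ by \eqref{normeq}, because the leading form of $w$ is $P$.
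\end{proof}

\begin{proof}[Proof of part (b)]
If $T=1$ then $G=1$, and part (a) applies with $k=1$. Let $T\ge2$, and suppose the claim fails. Then there is a sequence of structures and values of $\theta$ along which $\eta=\varepsilon/\tau$ satisfies $\eta=o(\tau)$. In particular $\eta\to0$. The index of the sequence is suppressed.

\emph{Step 1: approximate linear equations.} Put $z=v+\tau x/2$. For a symmetric matrix $B$ and a vector $b$, the quadratic $q(v)=v'Bv/2+b'v$ satisfies
\[
q(\wt v)-q(v)=\tau(x'Bz+b'x).
\]
The pairs $(B,b)$ with $q\in\mathcal N\cap\wt{\mathcal N}$ form a subspace of codimension at most $2T-2$. On this subspace,
\begin{equation}\label{cov}
|\Cov(w(x),x'Bz+b'x)|\le C\eta\norm w(\norm B+\norm b).
\end{equation}
Taking $w(x)=b'x$ gives $c\norm b\le C\norm B+C\eta(\norm B+\norm b)$, so eventually $\norm b\le C\norm B$. Thus $(B,b)\mapsto B$ is injective on the subspace, and its image has codimension at most $T-2$ in the symmetric matrices. Choose orthonormal $B_1,\dots,B_J$ in the image, where $J=T(T+1)/2-(T-2)\ge T$. With the corresponding vectors $b_l$, define the affine functions
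\[
r_l(x)=\E[x'B_lz+b_l'x]-b_l'x,\qquad l=1,\dots,J .
\]
Since $G-1<T$, there is also a unit vector $a$ for which $a'v$ belongs to $\mathcal N$. Then $\E[a'z\mid X]=r_0(x)$, where $r_0(x)=\E[a'v]+\tau a'x/2$.

Let $\Lambda(x)$ have rows $a',x'B_1,\dots,x'B_J$, and let $r=(r_0,\dots,r_J)'$. By \eqref{cov},
\begin{equation}\label{weak}
\norm{\E[w(x)\{r(x)-\Lambda(x)z\}]}\le C\eta\norm w .
\end{equation}
For a constant vector $z_0$, replacing $z$ by $z-z_0$ and $r$ by $r-\Lambda z_0$ leaves \eqref{weak} unchanged. We may therefore take the coefficient vector of $r$ to be orthogonal to that of $\Lambda z_0$ for every $z_0\in\R^T$. This does not alter the linear part of $r_0$, so $\norm r\ge\tau/2$.

\emph{Step 2: exact equations in the limit.} Let $\Delta(x)$ be any minor of order $T+1$ of $[\Lambda(x),r(x)]$. It equals the same minor of $[\Lambda(x),r(x)-\Lambda(x)z]$. Expand the latter along its last column, multiply by $\Delta(x)$, and apply \eqref{weak} to polynomials of degree at most $2T+1$. The result is $\E[\Delta(x)^2]\le C\eta\norm\Delta$. By \eqref{normeq}, $\norm\Delta\le C\eta=o(\norm r)$.

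Divide $r$ by its norm and pass to a subsequence along which $r$, $a$ and the $B_l$ converge. In the limit, the $B_l$ are orthonormal, $\norm r=1$, $r$ is orthogonal to every $\Lambda z_0$, and all minors of order $T+1$ of $[\Lambda,r]$ vanish identically.

\emph{Step 3: the solution is constant.} Let $Y\subset\C^T$ be the algebraic cone on which the rows $x'B_1,\dots,x'B_J$ have rank less than $T$. If $0\ne x\in Y$, there is $\zeta\ne0$ with $x'B_l\zeta=0$ for all $l$. The nonzero matrix $x\zeta'+\zeta x'$ then lies in the annihilator of the $B_l$, a space of dimension $T-2$. Its quadratic form has $x's$ as a factor, and a nonzero quadratic form has at most two linear factors up to scale. Hence $\dim Y\le T-2$.

Off $Y$, both $\Lambda(x)$ and $[\Lambda(x),r(x)]$ have rank $T$. So $\Lambda(x)\zeta=r(x)$ has a unique solution $\zeta(x)$, which by Cramer's rule is rational and regular off $Y$. A rational function on $\C^T$ that is not a polynomial has poles along a hypersurface. Since $Y$ has codimension at least two, $\zeta(x)$ is a polynomial.

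Suppose it has degree at least one, with leading form $\zeta^*(x)$. Each $r_l$ is affine, so $x'B_l\zeta^*(x)=0$ for $l=1,\dots,J$. This forces $\zeta^*=0$ off $Y$, which is impossible. Thus $\zeta$ is a real constant and $r=\Lambda\zeta$. But $r$ has norm one and is orthogonal to $\Lambda\zeta$, a contradiction.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $L,\wt L\subset\mathcal A$ have dimension at most $G$, and let $\{q_l\}$ and $\{\wt q_l\}$ be bases of their annihilators in $\mathcal P$. The linear system
\[
\langle q_l,m\rangle=0,\qquad\langle\wt q_l,e^{x's}m\rangle=0\quad\text{for all }l,\qquad m(0)=1
\]
has no solution $m$ over the field of rational functions of $x$. Otherwise Proposition \ref{prop:dim}, applied off the poles, would give $2G\ge KT+2$. So the functional $m(0)$ is a linear combination, over that field, of the other left-hand sides. Use Cramer's rule to clear denominators and set $m=\phi(v)$. This yields a polynomial identity
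\begin{equation}\label{cert}
h(x)=\sum_lw_l(x)q_l(v)+\sum_l\wt w_l(x)\wt q_l(v+x),
\end{equation}
where $h\ne0$, and $h,w_l,\wt w_l$ have degree at most $KD$.

Let $\psi_*$ collect the entries of $\psi$ of degree at most $2KD$. Consider linear functionals $\mathcal E$ on the polynomials of degree at most $2KD+K$ in $X$ and at most $K$ in $v$. Let $\mathcal K$ be the set of those that have norm at most $C$, agree with $\E$ on polynomials in $X$ alone, and give $\mathcal E[\psi_*(X)\phi(v)']$ rank at most $G$. This set is compact and semialgebraic. For large $C$ it contains the expectation under every structure in $\mathcal S$.

For $\mathcal E\in\mathcal K$ and $\norm\delta\le\operatorname{diam}\Theta$, let $d(\mathcal E,\delta)$ be the distance from $\mathcal E[\psi_*(X)\phi(v+X\delta)']$ to the matrices of rank at most $G$. Suppose $d(\mathcal E,\delta)=0$, and take $L$ and $\wt L$ to be the row spaces of this matrix at $0$ and at $\delta$. Put $x=X\delta$ in \eqref{cert}, multiply by $h(X\delta)$ and apply $\mathcal E$. This gives $\E[h(X\delta)^2]=0$, so $\delta=0$.

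\L ojasiewicz's inequality states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^n\le C|f_1|$ for some positive integer $n$ \citep[Corollary 2.6.7]{bcr}. Hence $\norm\delta^n\le Cd(\mathcal E,\delta)$. Finally, $d(\E,\theta^0-\theta)\le\sqrt{Q(\theta)}$, because deleting rows cannot increase the distance.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
\emph{Step 1: two polynomials.} I first find polynomials $U(x,s)$ and $\wt U(x,s)$, each of the form
\[
1+\sum_{\beta\in I}c_\beta x^\beta s^\beta,\qquad 0\notin I,\quad |I|\le G-1,
\]
such that the power series $e^{x's}U-\wt U$ contains only terms $x^\beta s^\beta$ with $|\beta|>r$.

Under the first hypothesis, split the periods into two sets of size at most $\lceil T/2\rceil$ and write $x's=\ell_1+\ell_2$ accordingly. Take
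\[
U=\sum_{j\le r}(-\ell_1)^j/j!,\qquad\wt U=\sum_{j\le r}\ell_2^j/j! .
\]
Under the second hypothesis, with $r=2k$, use the Pad\'e approximant of the exponential:
\[
p_k(z)=\sum_{j=0}^k\frac{(2k-j)!\,k!}{(2k)!\,j!\,(k-j)!}z^j,\qquad e^zp_k(-z)-p_k(z)=O(z^{2k+1}).
\]
Take $U=p_k(-x's)$ and $\wt U=p_k(x's)$. In both cases the hypothesis on $G$ gives $|I|\le G-1$.

\emph{Step 2: two mixtures.} Let $f$ be the density of $T$ independent centered logistic variables, scaled so that $3\int\norm v^{2K}f\le M$. It satisfies $|\partial^\beta f|\le C_\beta f$, and $f(v-x)\le Cf(v)$ for $\norm x\le1$. For a small fixed $\omega>0$, define from $U$ the group densities
\[
f_\beta=f+\omega(-\partial)^\beta f\quad(\beta\in I),\qquad f_*=f-\omega\sum_{\beta\in I}(-\partial)^\beta f .
\]
They integrate to one and lie between $f/2$ and $2f$. Give them the weights
\[
\pi_*(x)=\frac{1-\omega^{-1}\sum_{\beta\in I}c_\beta x^\beta}{|I|+1},\qquad
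\pi_\beta(x)=\pi_*(x)+\omega^{-1}c_\beta x^\beta .
\]
The weights sum to one and are positive for small $x$. The mixture density is $U(x,-\partial)f$. Treat $\wt U$ in the same way.

Fix an interior point $\theta^*$ of $\Theta$, take a small $\delta\neq0$ and put $x=X\delta$. The first structure has slope $\theta^*+\delta$ and the mixture built from $U$. The second has slope $\theta^*$ and the mixture built from $\wt U$. Both belong to $\mathcal S$, and in both the error is independent of $X$ given the group. Their conditional densities of $y-X\theta^*$ differ by
\[
\varrho_x(v)=[U(x,-\partial)f](v-x)-[\wt U(x,-\partial)f](v).
\]
The Taylor series of $\varrho_x$ in $x$ is obtained by setting $s=-\partial$ in $e^{x's}U-\wt U$ and applying the result to $f$. It vanishes through order $r$. Taylor's theorem therefore gives
\begin{equation}\label{rem}
|\varrho_x(v)|\le C\norm x^{r+1}f(v).
\end{equation}

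\emph{Step 3: the risk.} By \eqref{rem}, the $\chi^2$ divergence between the two laws of $(y,X)$ is at most $C\norm\delta^{2r+2}$. Take $\norm\delta=cN^{-1/(2r+2)}$ with $c$ small. The laws of the samples then have $\chi^2$ divergence at most one, and so total variation distance at most $1/2$. By Le Cam's two-point argument, every estimator has risk at least $\norm\delta/4$ under one of the two structures.

\emph{Step 4: observational equivalence.} For $s$ near zero,
\[
\int e^{v's}\varrho_x(v)\,dv=(e^{x's}U-\wt U)\int e^{v's}f(v)\,dv=O(\norm s^{r+1}).
\]
So all moments of $\varrho_x$ of order at most $r$ vanish. Fix a small $\delta\ne0$ and add $\varrho_x$ to every group density of the second structure. By \eqref{rem}, the results are densities bounded by $3f$. If $K\le r$, their moments up to order $K$ are unchanged, so the modified structure belongs to $\mathcal S$. It has slope $\theta^*$ and is observationally equivalent to the first structure.
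\end{proof}

\subsection{Proofs of Theorems \ref{thm:id}, \ref{thm:two} and \ref{thm:K}}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Part (a) was derived from Proposition \ref{prop:dim} in Section \ref{sec:est}. For (b), let $KT\le2G-2$. If $K=1$ or $T=2$, this says that $G\ge\binom{K+\lceil T/2\rceil}{K}$, and Proposition \ref{prop:lower} applies with $r=K$. If $K=2$ or $T=1$, it says that $G\ge D_{\lceil K/2\rceil}$, and the proposition applies with $r=2\lceil K/2\rceil$. The same choice of $r$ proves the second half of (c). The first half follows from Proposition \ref{prop:growth}(a), since $Q$ vanishes at the slope of any observationally equivalent structure.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:two} and \ref{thm:K}]
The difference $\wh\Psi(\theta)-\Psi(\theta)$ is a polynomial in $\theta$. Its coefficients are centered sample means in a Hilbert space, and the second moments of the summands are bounded over $\mathcal S$. Hence
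\[
e_N=\sup_{\theta\in\Theta}\norm{\wh\Psi(\theta)-\Psi(\theta)}\qquad\text{satisfies}\qquad\E[e_N^2]\le C/N .
\]
Distance to a set is $1$-Lipschitz, so $|\wh Q^{1/2}-Q^{1/2}|\le e_N$. Since $Q(\theta^0)=0$, the definition \eqref{est} gives
\begin{equation}\label{basic}
Q(\wh\theta)^{1/2}\le2e_N .
\end{equation}
Thus $\wh\theta$ attains $N^{-1/(2n)}$ in each case of Proposition \ref{prop:growth}. This proves all the upper bounds, because $T\ge2G-1$ is the same as $G\le\overline G_1$, and $\Theta$ is bounded.

For the lower bounds apply Proposition \ref{prop:lower}. Taking $r=0$ gives $N^{-1/2}$ for every $G$. Taking $r=1$ gives $N^{-1/4}$ when $G\ge\lceil T/2\rceil+1$, that is, when $T\le2G-2$. Taking $r=2k-2$ gives $N^{-1/(4k-2)}$ when $G\ge D_{k-1}$. If $K=2$ and $T<G$, Theorem \ref{thm:id}(b) gives $R_N\ge c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal} and Corollary \ref{cor}}

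Since $X$ is bounded, an integrable function of $X$ that is orthogonal to every entry of $\psi(X)$ vanishes almost surely. This is used in parts (a) and (b).

\begin{proof}[Proof of part (a)]
Let $\delta=\theta^0-\theta\ne0$, and suppose $\Psi(\theta)q=0$ for some $q\in\mathcal P$. Then $\sum_g\pi_g(X)q_g(X\delta)=0$ almost surely, where $q_g(x)=\E[q(v+x)\mid g_i=g]$. By Assumptions \ref{as:reg}(a) and \ref{as:main}(b), each $q_g$ is the zero polynomial. As $q_g$ and $q$ have the same leading form, $q=0$. So $\Psi(\theta)$ has rank $D>G$, and $\theta^0$ is the only zero of the continuous function $Q$. This gives identification. Consistency follows from \eqref{basic} and compactness of $\Theta$.
\end{proof}

\begin{proof}[Proof of part (b)]
By Assumption \ref{as:reg}, $\Psi_0=\Psi(\theta^0)$ has rank exactly $G$. Its range is spanned by the vectors $\E[\psi(X)\pi_g(X)]$, and its kernel is $\{q:\langle q,\mu_g\rangle=0\text{ for all }g\}$.

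Suppose $\sum_l\delta_l\Gamma_l=0$ for some $\delta\neq0$. For each $q\in\ker\Psi_0$, the vector $\E[\psi(X)(X\delta)'\nabla q(v)]$ then lies in the range of $\Psi_0$. So there are constants $c_g$ with
\[
\sum_g\pi_g(X)\big\{(X\delta)'\E[\nabla q(v)\mid g_i=g]-c_g\big\}=0\qquad\text{almost surely}.
\]
Assumptions \ref{as:reg}(a) and \ref{as:main}(b) give $\E[\nabla q(v)\mid g_i=g]=0$ for all $g$. Hence $\ker\Psi_0$ is closed under differentiation. It is nonzero because $G<D$, so it contains the constant polynomial $1$. This contradicts $\langle1,\mu_g\rangle=1$, and therefore $H$ is nonsingular.

Let $F(Z)$ be the sum of the $D-G$ smallest eigenvalues of $(\Psi_0+Z)'(\Psi_0+Z)$. Near $Z=0$ these eigenvalues are separated from the others, so $F$ is smooth there. Eliminate the off-diagonal blocks of $\Psi_0+Z$ against its invertible $G\times G$ block. The multipliers are $I+O(\norm Z)$, and the remaining block is $\Pi_1Z\Pi_2+O(\norm Z^2)$. Consequently
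\begin{equation}\label{quad}
F(Z)=\norm{\Pi_1Z\Pi_2}^2+O(\norm Z^3),\qquad\nabla F(Z)=2\Pi_1Z\Pi_2+O(\norm Z^2).
\end{equation}
By consistency, the first-order condition for $\wh\theta$ holds with probability tending to one. For $Z=\wh\Psi(\wh\theta)-\Psi_0$ it reads $\operatorname{tr}(\Gamma_l'Z)=o_p(\norm Z)$, $l\le p$. Expanding $\wh\Psi$ around $\theta^0$ and using $\E[\xi_{il}]=\operatorname{tr}(\Gamma_l'\Psi_0)=0$ gives
\[
\frac1N\sum_{i=1}^N\xi_i+H(\wh\theta-\theta^0)=o_p\big(N^{-1/2}+\norm{\wh\theta-\theta^0}\big).
\]
The $\xi_i$ have finite variance by Assumption \ref{as:main}(b,d), so the central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $x=X(\theta^0-\theta)$, which is uniformly small. The domination condition bounds each $\pi_g(X)$ away from zero. Since the $\mu_g$ span $\R^D$, a fixed right inverse yields positive weights $\wt\pi_g(X)=\pi_g(X)+O(\norm x)$ with
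\[
\sum_g\wt\pi_g\mu_g=e^{x's}\sum_g\pi_g\mu_g .
\]
Comparing constant terms shows that these weights sum to one.

Let $\nu_g=\mathbb P(v+x\in\cdot\,,g_i=g\mid X)$. On a smaller concentric ball, each $\nu_g$ still dominates the given multiple of Lebesgue measure. Let $\varrho_g$ be the unique function that is a polynomial of degree at most $K$ on that ball, is zero outside it, and satisfies
\[
\int\phi(v)\varrho_g(v)\,dv=\wt\pi_g\mu_g-\pi_ge^{x's}\mu_g .
\]
By linearity, $\sup|\varrho_g|=O(\norm x)$ and $\sum_g\varrho_g=0$. Hence $(\nu_g+\varrho_g\,dv)/\wt\pi_g$ is a probability measure with moment vector $\mu_g$. Mixing these measures with weights $\wt\pi_g$ returns the conditional law of $y-X\theta$. Assumption \ref{as:main}(d) continues to hold for $\theta$ near $\theta^0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\E[\wh Q(\theta^0)]\le\E\norm{\wh\Psi(\theta^0)-\Psi(\theta^0)}^2\le\overline M/N$, coverage follows from Markov's inequality. Every $\theta$ in the set satisfies $Q(\theta)^{1/2}\le\{\overline M/(aN)\}^{1/2}+e_N$, so Proposition \ref{prop:growth} bounds the expected diameter. Under the conditions of Theorem \ref{thm:normal}(b), the expansion \eqref{quad} and positivity of $Q$ away from $\theta^0$ give $Q(\theta)\ge c\norm{\theta-\theta^0}^2$, with $c$ depending on the structure. This proves the last claim.
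\end{proof}

\end{document}
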